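\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hth}{\hat\theta}

\title{Instance-Optimal Confidence Intervals for Testing\\ Disparate Impact across Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besse, del Barrio, Gordaliza and Loubes obtained an asymptotic confidence interval for the disparate impact between two groups. We treat any number of groups, the index being the lowest selection rate divided by the highest. Our interval has guaranteed coverage for all sample sizes and all rates, and it is asymptotically equivalent to theirs in their setting. For balanced designs we prove that its width is optimal at every vector of rates bounded away from one. No valid interval that ignores the names of the groups can improve its quantiles by more than a constant factor and a shift in the quantile level. The optimal width is determined by the counts in the two extreme groups and by the reciprocals of their leads over the runners-up.
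\end{abstract}

{\bf keywords:} Test, Fair Learning, Selective Inference, Instance Optimality

\section{Introduction}

Algorithms now take part in decisions on hiring, credit and parole, and those who use them may have to show that no section of the population is put at a disadvantage. A common summary is the Disparate Impact, a ratio of selection rates which is compared with the threshold $4/5$, see \cite{FFMSV}. An audit sees only a sample, so this ratio has to be reported with a margin of error. For two groups, Besse, del Barrio, Gordaliza and Loubes \cite[Theorem 3.1]{BBGL} proved that the empirical ratio is asymptotically Gaussian and deduced a confidence interval, see also \cite{survey}. Exact intervals for a ratio of two proportions are reviewed in \cite{FH}. For an attribute with more than two values, it is suggested in \cite{BBGL} to run several tests, and simultaneous audits of many groups have since been developed in \cite{CC} and \cite{TXZZ}.
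\vskip .1in
With several groups, the four-fifths rule compares the lowest rate with the highest one. The same index is used for intersections of attributes \cite{Foulds}, where the groups are numerous. Its empirical version is biased \cite{LZB}, and the Delta method fails at ties, see \cite{HP}. This is a form of the winner's curse, for which two kinds of remedy are known. One is to correct for multiplicity, either over all groups or over those that could plausibly be extreme, as in \cite{CLR}, \cite{ZF1} and \cite{ZF2}. The other is to condition on the selection, as in \cite{LSST} and \cite{AKM}. Conditional intervals have optimality properties among conditionally valid procedures \cite{AKM}, but they can be very long \cite{KL}, and an auditor needs only unconditional coverage. For $K$ groups of size $m$, classical arguments on the detection of one outlying mean \cite{IS} show that a width of order $\sqrt{\log K/m}$ is unavoidable in the worst case. They do not say which width is attainable for the population actually audited.
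\vskip .1in
This paper answers that question. Theorem~\ref{th:main} gives an interval that is valid for any number of groups of any sizes and reduces asymptotically to the interval of \cite{BBGL}. Its relative width is at most a constant times an explicit statistic $\Delta_n$. Theorem~\ref{th:opt}, our main result, shows that in balanced designs every valid interval that treats the groups symmetrically needs a width of the order of $\Delta_n$. The bound holds at each vector of rates, with a constant that depends neither on the number of groups nor on their sizes. We know of no earlier result of this kind, for the Disparate Impact or for the largest of several means.

Several ingredients are borrowed. Our lower limit follows the intersection--union principle \cite{Berger}, and our upper limit uses the conditioning of \cite{LSST,AKM}, which is the closest earlier work. Exact coverage for two groups is not new in itself. Instance-wise lower bounds up to relabelling are used for bandit problems in \cite{SJR}. Our proof combines the mixture argument of \cite{IS} with a decomposition known from privacy amplification by shuffling \cite{BBGN,FMT}.

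\section{Quantifying unfair treatment of several groups}

An individual has covariates $X\in\R^d$, an outcome $Y\in\{0,1\}$ and a protected attribute $S$ with values in a set $\cS$ of $K$ groups. A given classifier $g:\R^d\to\{0,1\}$ makes the decision, the value $1$ being favourable. We compare two nonempty families of groups $\cS_0$ and $\cS_1$. Either they form a partition of $\cS$, or $\cS_0=\cS_1=\cS$ and $K\geq3$.

\begin{itemize}
\item Let $\theta_k=\p(g(X)=1\mid S=k)$. The Disparate Impact is
\begin{equation}\label{eq:DI}
DI=\frac{\min_{k\in\cS_0}\theta_k}{\max_{l\in\cS_1}\theta_l}.
\end{equation}
For $\cS_0=\{0\}$ and $\cS_1=\{1\}$ it is the index of \cite{BBGL}. For $\cS_0=\cS_1$ it compares the worst treated group with the best treated one.
\item If $Y$ is observed, we define $CA_1$ by \eqref{eq:DI} with the rates $\p(g(X)=1\mid Y=1,S=k)$, and $CU_1$ with the rates $\p(Y=1\mid g(X)=1,S=k)$. Exchanging the values $0$ and $1$ of $Y$ and $g(X)$ gives $CA_0$ and $CU_0$.
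\end{itemize}

All rates are assumed to lie in $(0,1)$. As the indexes are ratios, we measure an interval $I=[L,U]\subset[0,\infty]$ by its relative width
$$w(I)=1-L/U,$$
with $w(I)=1$ if $L=0$ or $U=\infty$. For finite positive limits, $w(I)\leq\log(U/L)$.

\section{Testing lack of fairness with optimal confidence intervals}

Let $(X_r,S_r)$, $r=1,\dots,n$, be an i.i.d.\ sample, or a sample stratified by group. Group $k$ has $n_k$ members, of whom $N_k$ receive a favourable decision, and $\hth_k=N_k/n_k$. We argue conditionally on the sizes $n_k$, so that the $N_k$ are independent with laws $\mathrm{Bin}(n_k,\theta_k)$. Let $m_s$ be the smallest size in the family $\cS_s$.

Order the groups by empirical rate, breaking ties by a fixed order of the labels. Let $i$ be the lowest group of $\cS_0$ and $j$ the highest group of $\cS_1$. The empirical Disparate Impact and the \emph{leads} of these two groups are
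$$T_n=\frac{\hth_i}{\hth_j},\qquad
G_0=n_i\Big(\min_{k\in\cS_0\setminus\{i,j\}}\hth_k-\hth_i\Big),\qquad
G_1=n_j\Big(\hth_j-\max_{l\in\cS_1\setminus\{i,j\}}\hth_l\Big).$$
A lead is infinite if the family has only one group. Put
\begin{equation}\label{eq:Delta}
\Delta_n=\frac1{\sqrt{m_0\hth_i}}+\frac1{\sqrt{m_1\hth_j}}+\frac1{G_0}+\frac1{G_1}.
\end{equation}

Fix $\alpha\in(0,1)$. We build an interval $I_n=[L_n,U_n]$ by testing candidate values $(a,b)\in(0,1)^2$ for the rates of two distinct groups $k\in\cS_0$ and $l\in\cS_1$. Let $B\sim\mathrm{Bin}(n_k,a)$ and $B'\sim\mathrm{Bin}(n_l,b)$ be independent, and write $P_{a,b}$ for probability over $(B,B')$ with the data held fixed. Set
$$D^\pm(x,x')=\pm(x-x')+(x-1)^2+(x'-1)^2,$$
$$q^\pm_{kl}(a,b)=P_{a,b}\left(D^\pm\Big(\frac B{n_ka},\frac{B'}{n_lb}\Big)\geq D^\pm\Big(\frac{\hth_k}a,\frac{\hth_l}b\Big)\right).$$
The linear term of $D^\pm$ tests the ratio $a/b$. The squares rule out candidates that have the right ratio but the wrong scale. The lower limit is
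$$L_n=\inf\Big(\{T_n\}\cup\{a/b:\ q^+_{kl}(a,b)>\alpha/2\text{ for some pair }(k,l)\}\Big).$$
For the upper limit we use only the selected pair $(k,l)=(i,j)$. Let
$$\psi_0=P_{a,b}(B<N_i+G_0),\qquad \psi_1=P_{a,b}(B'>N_j-G_1),\qquad \psi=\psi_0\psi_1 .$$
Thus $\psi$ is the probability that both groups would be strictly extreme if their counts were redrawn. The candidate $(a,b)$ is \emph{retained} if
\begin{gather}
q^-_{ij}(a,b)>\tfrac\alpha2\,\psi^2,\label{eq:ret1}\\
P_{a,b}(B\leq N_i)>\tfrac\alpha4(1-\psi)\psi_0,\qquad P_{a,b}(B'\geq N_j)>\tfrac\alpha4(1-\psi)\psi_1.\label{eq:ret2}
\end{gather}
A fraction $\psi$ of the error is spent on the ratio, and the rest on the two rates separately. The upper limit is
$$U_n=\sup\Big(\{T_n\}\cup\{a/b:\ (a,b)\text{ is retained}\}\Big).$$
If a group is empty or $\hth_j=0$, we set $I_n=[0,\infty]$ and $\Delta_n=\infty$.

In asymptotic statements $K$, the sizes and the rates may all depend on $n$. Let $i^*$ and $j^*$ attain the minimum and the maximum in \eqref{eq:DI}, and put $\nu_n=(m_0\theta_{i^*})^{-1}+(m_1\theta_{j^*})^{-1}$. We say that the extreme groups are \emph{separated} if their rates stay bounded away from $1$, if $\nu_n\to0$, and if for every $A>0$, with probability tending to one,
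$$\min_{k\in\cS_0\setminus\{i^*\}}\hth_k\geq\theta_{i^*}(1+A\sqrt{\nu_n}),\qquad
\max_{l\in\cS_1\setminus\{j^*\}}\hth_l\leq\theta_{j^*}(1-A\sqrt{\nu_n}).$$

\begin{theo}[Coverage, width and Gaussian limit]\label{th:main}\
\begin{enumerate}
\item[(i)] For all $K$, all sizes and all rates, $\p(DI<L_n)\leq\alpha/2$ and $\p(DI>U_n)\leq\alpha/2$.
\item[(ii)] For every sample, $w(I_n)\leq C_\alpha\Delta_n$, where $C_\alpha$ depends only on $\alpha$.
\item[(iii)] Suppose that the extreme groups are separated. Let $z$ be the $(1-\alpha/2)$-quantile of $N(0,1)$ and
$$s_n^2=\frac{1-\theta_{i^*}}{n_{i^*}\theta_{i^*}}+\frac{1-\theta_{j^*}}{n_{j^*}\theta_{j^*}}.$$
Then $(T_n/DI-1)/s_n\xrightarrow{d}N(0,1)$ and
$$L_n=T_n\big(1-(z+o_\p(1))s_n\big),\qquad U_n=T_n\big(1+(z+o_\p(1))s_n\big).$$
In particular $\p(DI\in I_n)\to1-\alpha$.
\end{enumerate}
\end{theo}

Under i.i.d.\ sampling from a fixed law with $\pi_k=\p(S=k)>0$, separation holds almost surely as soon as $i^*$ and $j^*$ are unique. This is automatic for two groups. In that case
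$$n\,DI^2s_n^2\longrightarrow DI^2\Big(\frac{1-\theta_0}{\pi_0\theta_0}+\frac{1-\theta_1}{\pi_1\theta_1}\Big),$$
which is the variance in \cite[Theorem 3.1]{BBGL}. So (iii) recovers that theorem and its interval. By (i), rejecting
$$H_{0,\beta}:\ DI\leq\beta\qquad\text{in favour of}\qquad H_{1,\beta}:\ DI>\beta$$
when $L_n>\beta$ is a test of level $\alpha/2$ for every $n$. Likewise $U_n<\beta$ establishes disparate impact at that level.
\vskip .1in
We now show that the bound (ii) cannot be improved. Call the design \emph{balanced} if $n_k=m_s$ for all $k\in\cS_s$, $s=0,1$. Every design with two groups is balanced. In a balanced design $G_0$ and $G_1$ are differences of counts, and
$$\Delta_n=N_i^{-1/2}+N_j^{-1/2}+G_0^{-1}+G_1^{-1}.$$
Consider any interval $I'$ computed from the counts, possibly with randomization. It is \emph{honest} if $\p_\theta(DI\in I')\geq1-\alpha$ for all $\theta\in(0,1)^K$. It is \emph{invariant} if its law given the counts does not change when the counts are permuted within each family. In a balanced design $I_n$ has both properties.

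\begin{theo}[Optimality at every vector of rates]\label{th:opt}
For all $\varepsilon>0$ and $\bar\theta<1$ there is $c=c(\varepsilon,\bar\theta)>0$ with the following property. For every $K$, every balanced design, every honest invariant interval $I'$, every $\theta\in(0,\bar\theta]^K$ and every $\ell\in(0,1]$,
\begin{equation}\label{eq:lower}
\p_\theta\big(\Delta_n\geq\ell,\ w(I')<c\,\ell\big)\leq4\alpha+\varepsilon .
\end{equation}
Consequently, with $c'=c/\max(1,C_\alpha)$,
\begin{equation}\label{eq:compare}
\p_\theta\big(w(I')\geq c'\ell\big)\geq\p_\theta\big(w(I_n)\geq\ell\big)-4\alpha-\varepsilon .
\end{equation}
\end{theo}

For instance, at $\alpha=0.05$ the median width of $I_n$ is at most a constant times the upper quartile of the width of $I'$. The competitor needs only unconditional coverage, and it may be designed for the particular $\theta$ at which the comparison is made. No relation is assumed between $K$ and the sizes, and the rates may be arbitrarily small. An honest interval that is not invariant becomes so if the labels are first shuffled at random within the families. For such an interval the bounds therefore hold on average over relabellings.

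Both theorems are proved in the Appendix. They carry over to the other criteria.

\begin{coro}
Theorems~\ref{th:main} and~\ref{th:opt} hold for $CA_1$ if $n_k$ counts the members of group $k$ with $Y=1$, and $N_k$ those among them with $g(X)=1$. They hold for $CU_1$ with the roles of $Y$ and $g(X)$ exchanged, and similarly for $CA_0$ and $CU_0$.
\end{coro}

Indeed, given these sizes, the counts are again independent binomial variables.

\section{Using the confidence intervals with many groups}

We illustrate the results on a population in which one group is favoured, one is disfavoured and all the others are treated alike. Take $\cS_0=\cS_1$ with $K$ groups of size $m$, where $K\to\infty$ and $\log K=o(m)$. Put $\delta=\sqrt{\log K/(2m)}$ and fix $h\geq0$. Two groups have rates $1/2-h\delta$ and $1/2+h\delta$, and the remaining ones have rate $1/2$.

\begin{prop}\label{prop:ex}
If $h>1$, the limits of $I_n$ are $T_n\big(1\mp(z+o_\p(1))\sqrt{2/m}\big)$. If $h<1$, then for every $\varepsilon>0$ there is $c>0$ such that every sequence of honest invariant intervals satisfies $\liminf\p(w(I')\geq c\delta)\geq1-4\alpha-\varepsilon$.
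\end{prop}

The value $h=1$ is the classical threshold for detecting a single outlying mean. Above it, $I_n$ is asymptotically the two-group interval of an auditor who was told in advance which groups to compare. Running all the pairwise tests with a Bonferroni correction gives an interval that is wider by a factor of order $\sqrt{\log K}$. For $1<h<2$ it does not help to discard first the groups whose simultaneous intervals are disjoint from that of the leader. These intervals have half-width $(1+o(1))\delta$, so most groups survive the screening.

\section{Conclusions}

The Disparate Impact of any number of groups admits a confidence interval that is valid in finite samples and loses nothing to the Delta method when the extreme groups stand out. In balanced designs the cost of not knowing these groups is of order $1/G_0+1/G_1$, and no honest invariant method avoids it.

The optimality statement has limits. It holds up to a constant, which we have not tried to make small, and up to a shift of $4\alpha+\varepsilon$ in the quantile level. It does not concern expected width. Near-ties make $U_n$ uninformative, and in practice one may reserve a small part of $\alpha$ for a simultaneous bound, in the spirit of the hybrid intervals of \cite{AKM}. When sizes differ within a family, Theorem~\ref{th:main} still applies, but we have not proved a matching lower bound.

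\section{Appendix}

\subsection*{Proof of Theorem~\ref{th:main}}

We begin with two deterministic lemmas. Put $\nu_{kl}=(n_k\hth_i)^{-1}+(n_l\hth_j)^{-1}$.

\begin{lemma}\label{lem:ratio}
For $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ such that the following holds when $\nu_{kl}\leq c_\gamma$. Suppose that $a/b\leq T_n$ and $q^+_{kl}(a,b)>\gamma$, or that $(k,l)=(i,j)$, $a/b\geq T_n$ and $q^-_{ij}(a,b)>\gamma$. Then $x=\hth_k/a$ and $x'=\hth_l/b$ satisfy
$$|x-x'|+(x-1)^2+(x'-1)^2\leq C_\gamma\sqrt{\nu_{kl}},\qquad
\Big|\log\frac ab-\log\frac{\hth_k}{\hth_l}\Big|\leq C_\gamma\sqrt{\nu_{kl}}.$$
\end{lemma}

\begin{proof}
In the first case $x'\leq\hth_j/b\leq\hth_i/a\leq x$, and in the second $x\leq x'$. In both, the observed value of the statistic is $D=|x-x'|+(x-1)^2+(x'-1)^2$. With $t=\max(x,x')$ we also have
$$s^2:=\frac{1-a}{n_ka}+\frac{1-b}{n_lb}\leq t\nu_{kl}.$$
Under $P_{a,b}$ the mean of $|D^\pm|$ is at most $s+s^2$, so Markov's inequality gives
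$$\gamma(t-1)^2\leq\gamma D\leq\sqrt{t\nu_{kl}}+t\nu_{kl}.$$
For small $c_\gamma$ this forces $t\leq2$, and the first bound follows. After decreasing $c_\gamma$ we have $x,x'\geq1/2$. The second bound then follows from $a/b=(\hth_k/\hth_l)(x'/x)$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $\gamma\in(0,1)$ there is $C_\gamma$ such that the following holds. Let $B\sim\mathrm{Bin}(m,a)$, let $N$ be an integer, and suppose that $r=\min(\sqrt N,G)\geq2$.
If $P(B\geq N)>\gamma P(B>N-G)$, then $ma\geq Ne^{-C_\gamma/r}$.
If $P(B\leq N)>\gamma P(B<N+G)$, then $ma\leq Ne^{C_\gamma/r}$.
\end{lemma}

\begin{proof}
Let $t=\lceil r/2\rceil$, so that $t<G$, $t/N\leq1/r$ and $1/t\leq2/r$. Let $f$ be the mass function of $B$. For $x\geq ma$ we have
\begin{equation}\label{eq:geom}
f(x+1)\leq\frac{ma}{x+1}\,f(x).
\end{equation}
If $ma\leq N-t$, this gives $P(B\geq N)\leq\big(ma/(N-t)\big)^tP(B\geq N-t)$. Hence the first hypothesis implies $ma\geq(N-t)\gamma^{1/t}$, an inequality which is trivial if $ma>N-t$. Similarly $f(x-1)\leq xf(x)/(ma)$ for $x\leq ma$, and the second hypothesis implies $ma\leq(N+t)\gamma^{-1/t}$.
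\end{proof}

\begin{proof}[Proof of (i)]
There are fixed distinct groups $k\in\cS_0$ and $l\in\cS_1$ with $DI=\theta_k/\theta_l$. If $DI<L_n$, then the exact $p$-value $q^+_{kl}(\theta_k,\theta_l)$ is at most $\alpha/2$. This has probability at most $\alpha/2$.

Since $DI\leq\theta_i/\theta_j$, it remains to show that $(\theta_i,\theta_j)$ is retained with probability at least $1-\alpha/2$. Fix a pair $(k,l)$ and condition on the counts of all other groups. Let $E_0$ be the event that $k$ is ranked below all of $\cS_0\setminus\{k,l\}$, and $E_1$ the event that $l$ is ranked above all of $\cS_1\setminus\{k,l\}$. Then $\{(i,j)=(k,l)\}=E_0\cap E_1$. When the families coincide, this uses the presence of a third group.

The event $E_0$ depends only on $N_k$, and $E_1$ only on $N_l$. On $E_0\cap E_1$, the values of $\psi_0,\psi_1$ at $(\theta_k,\theta_l)$ are determined by the other counts, and these values satisfy $\psi_s\leq\p(E_s)$. The left sides of \eqref{eq:ret1} and \eqref{eq:ret2} are exact $p$-values. So the probability that $E_0\cap E_1$ occurs and one of the three conditions fails is at most
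$$\tfrac\alpha2\psi^2+\tfrac\alpha4(1-\psi)\psi_0\,\p(E_1)+\tfrac\alpha4(1-\psi)\psi_1\,\p(E_0)\leq\tfrac\alpha2\,\p(E_0\cap E_1).$$
Take expectations and sum over $(k,l)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here constants depend only on $\alpha$. Since $w\leq1$, we may assume that $\Delta_n$ is smaller than a constant. Every pair has $\nu_{kl}\leq\Delta_n^2$ and $\hth_k/\hth_l\geq T_n$. Lemma~\ref{lem:ratio} therefore gives $\log(T_n/L_n)\leq C\Delta_n$.

Let $(a,b)$ be retained, with $a/b\geq T_n$. If $\psi\geq1/2$, then \eqref{eq:ret1} and Lemma~\ref{lem:ratio} with $\gamma=\alpha/8$ give $a/b\leq T_ne^{C\Delta_n}$. If $\psi<1/2$, then \eqref{eq:ret2} and Lemma~\ref{lem:tail} with $\gamma=\alpha/8$ give $a\leq\hth_ie^{C\Delta_n}$ and $b\geq\hth_je^{-C\Delta_n}$. Hence $\log(U_n/T_n)\leq2C\Delta_n$.
\end{proof}

\begin{proof}[Proof of (iii)]
Assertions about the data hold with probability tending to one, and limits are in probability. The ratios $\hth_{i^*}/\theta_{i^*}$ and $\hth_{j^*}/\theta_{j^*}$ are $1+O_\p(\sqrt{\nu_n})$. Separation thus gives $(i,j)=(i^*,j^*)$, $\max_{k,l}\nu_{kl}\leq2\nu_n$, and
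$$\frac{G_0}{\sqrt{N_i}}\to\infty,\qquad\frac{G_1}{\sqrt{N_j}}\to\infty,\qquad
\frac1{\sqrt{\nu_n}}\min_{(k,l)\neq(i,j)}\log\frac{\hth_k}{\hth_lT_n}\to\infty .$$
By Lemma~\ref{lem:ratio}, only the pair $(i,j)$ contributes to $L_n$.

For fixed $C$, Chebyshev's inequality and the monotonicity of $\psi_0,\psi_1$ in $a,b$ show that $\psi\to1$ uniformly over the candidates with
\begin{equation}\label{eq:box}
n_ia\leq N_i+C\sqrt{N_i},\qquad n_jb\geq N_j-C\sqrt{N_j}.
\end{equation}
A retained candidate with $\psi\leq1-\varepsilon$ would satisfy \eqref{eq:box} with $C=C(\alpha,\varepsilon)$, by \eqref{eq:ret2} and Lemma~\ref{lem:tail}. Hence $\psi\to1$ uniformly over all retained candidates.

Take any sequence of candidates with $a/\theta_{i^*}\to1$ and $b/\theta_{j^*}\to1$. Under $P_{a,b}$ the linear part of $D^\pm$ is a sum of independent centred terms of size $O(s_n^2)$, with total variance $s_n^2(1+o(1))$. The quadratic part is nonnegative with mean $O(s_n^2)$. By Lindeberg's theorem, the distribution function of $D^\pm/s_n$ converges uniformly to the standard normal one, $\Phi$. At the true rates, the same argument gives the limit law of $T_n$.

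Consider a candidate that contributes a value below $T_n$ to $L_n$, or a value above $T_n$ to $U_n$. Its $p$-value $q^\pm_{ij}$ is at least $\alpha/2-o(1)$. By Lemma~\ref{lem:ratio}, $x$ and $x'$ tend to $1$ uniformly over such candidates. The normal approximation then gives $|x-x'|\leq D\leq(z+o(1))s_n$. As $a/b=T_nx'/x$, both limits of $I_n$ lie within $T_n(z+o(1))s_n$ of $T_n$.

Conversely, let $v_0,v_1$ be the two terms of $s_n^2$, fix $\tau\in(0,z)$, and take
$$a=\hth_i(1\pm\tau v_0/s_n),\qquad b=\hth_j(1\mp\tau v_1/s_n).$$
Then $a/b=T_n(1\pm(\tau+o(1))s_n)$ and $q^\mp_{ij}(a,b)\to1-\Phi(\tau)>\alpha/2$. The counts $N_i,N_j$ are within a bounded number of standard deviations of $n_ia,n_jb$. So the left sides of \eqref{eq:ret2} stay away from $0$, while $\psi\to1$ by \eqref{eq:box}. These two candidates therefore contribute to $U_n$ and $L_n$ respectively. Let $\tau\uparrow z$.
\end{proof}

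\subsection*{Proof of Theorem~\ref{th:opt}}

A small lead indicates that the largest count comes from a crowd of groups whose true rates are well below it. We show that this crowd can hide one additional group with a high rate. Once labels are ignored, it also hides all the groups that really have a high rate. An honest interval must allow for both possibilities.

Let $f_\eta$ be the binomial mass function with $m$ trials and log-odds $\eta$, and write $f_\eta(>y)=\sum_{x>y}f_\eta(x)$. For $0\leq x<m$,
\begin{equation}\label{eq:u}
f_\eta(x+1)=e^{\eta-u(x)}f_\eta(x),\qquad u(x)=\log\frac{x+1}{m-x}.
\end{equation}
Consider one family of independent counts $N_k\sim f_{\eta_k}$, with joint law $P_{\boldsymbol\eta}$. Let $\eta^*=\max_k\eta_k$, and let $\mu,\sigma^2$ be the mean and variance of $f_{\eta^*}$. Let $M$ be the largest count and $G$ its lead over the second largest.

\begin{lemma}\label{lem:key}
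Fix $\varepsilon\in(0,1/4)$. The following holds for all $R\geq R_0(\varepsilon)$. Let $R/\sigma\leq\lambda\leq R^{-2}$, and suppose that the event
$$E=\{G\leq1/(R^2\lambda)\}\cup\{M>\mu+\sigma^2/2\}$$
has probability greater than $4\varepsilon$. Then there are a vector $\boldsymbol\eta^-$ with maximum $v\leq\eta^*$, and a mixture $Q$ of laws $P_{\boldsymbol\eta^+}$ with $\max\boldsymbol\eta^+\geq v+\lambda$, such that all these vectors have the same minimum as $\boldsymbol\eta$ and
$$\E_{\boldsymbol\eta}[\varphi\mathbf 1_E]\leq\E_{\boldsymbol\eta^-}\varphi+2\varepsilon,\qquad
\E_{\boldsymbol\eta}\varphi\leq\E_Q\varphi+\varepsilon$$
for every symmetric function $\varphi$ of the counts with values in $[0,1]$.
\end{lemma}

\begin{proof}
The letter $C$ denotes absolute constants. We write $o(1)$ for quantities that tend to $0$ as $R\to\infty$ with $\varepsilon$ fixed, uniformly in everything else. Note that $\sigma\geq R^3$ and $R\lambda\leq1/R$.

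\medskip\noindent\emph{Step 1: choice of a level.} Let $y_1=\lfloor\mu+\sigma^2/2\rfloor$. In \emph{Case 1}, $\p(M>y_1)>\varepsilon$, and we take $y=y_1$. In \emph{Case 2}, $\p(M>y_1)\leq\varepsilon$, and we take the smallest integer $y$ with $\p(M\leq y)\geq\varepsilon$. In Case 2 we have $y\leq y_1$, and $y\geq\mu-\sigma/\sqrt\varepsilon$ by Chebyshev's inequality. Independence also gives, in Case 2,
\begin{equation}\label{eq:A}
\p(M<y)<\varepsilon,\qquad\p(N_k\leq y)\geq\varepsilon,\qquad\sum_k\p(N_k>y)\leq A:=\log(1/\varepsilon).
\end{equation}
In both cases $|y-\mu|\leq\sigma^2/2$ for large $R$.

We have $\sigma^{-2}=\mu^{-1}+(m-\mu)^{-1}$, so $\sigma^2\leq\min(\mu,m-\mu)$. It follows that
\begin{equation}\label{eq:slope}
\frac1{2\sigma^2}\leq u'(x)\leq\frac4{\sigma^2}\quad\text{for }|x-\mu|\leq\tfrac34\sigma^2 .
\end{equation}
Moreover $u(\mu)>\eta^*$. Put $\bar u=u(y)$ and $\rho=\bar u-R\lambda$. Call group $k$ \emph{far} if $\eta_k\leq\rho$, and \emph{near} if $\eta_k>\bar u-2\lambda$. In Case 1, \eqref{eq:slope} gives $\bar u\geq\eta^*+1/5$, so all groups are far and none is near.

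We shall use three estimates:
\begin{align}
&f_\eta(y)\leq C/\sigma&&\text{for all }\eta,\label{eq:F1}\\
&\textstyle\sum_{t\geq x}f_\eta(t)\leq2f_\eta(x)/s&&\text{if }x\geq y,\ \eta\leq\bar u-s,\ 0<s\leq1,\label{eq:F2}\\
&\max_{x\geq y}f_\eta(x)\leq Cs\,f_\eta(>y)&&\text{if }\bar u-s\leq\eta\leq\max(\bar u,\eta^*),\ \sigma^{-1}\leq s\leq1.\label{eq:F3}
\end{align}
The first follows from Stirling's formula, since $y(m-y)/m\geq\sigma^2/4$. The second holds because, by \eqref{eq:u}, successive ratios beyond $y$ are at most $e^{-s}$.

For the third, let $x_0$ be the smallest maximizer of $f_\eta$ on $\{x\geq y\}$. If $x_0>y$, then $\eta>u(x_0-1)\geq\bar u$. Hence $\eta\leq\eta^*<u(\mu)$ and $x_0<\mu+1$. So, whether or not $x_0=y$, \eqref{eq:slope} gives $u(x_0)-\eta\leq s+4/\sigma^2$. It then gives $u(x_0+t)-\eta\leq Cs$ for $0\leq t\leq\lceil1/s\rceil\leq2\sigma$. Thus $f_\eta(x_0+t)\geq f_\eta(x_0)/C$ for these $t$. Summing over $t\geq1$ proves \eqref{eq:F3}.

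\medskip\noindent\emph{Step 2: the far groups reach the level.} We claim that
\begin{equation}\label{eq:mass}
\Lambda:=\sum_{k\text{ far}}f_{\eta_k}(y)\geq\varepsilon R\lambda/2 .
\end{equation}
By \eqref{eq:F2}, the probability that some far count is at least $y$ is at most $2\Lambda/(R\lambda)$. This proves the claim in Case 1.

In Case 2, let $B_1$ be the event that $G\leq1/(R^2\lambda)$, $M\geq y$, and $M$ is attained by a group $k$ that is not far. Given the other counts, this confines $N_k$ to at most $2/(R^2\lambda)$ values, all at least $y$. By \eqref{eq:F3} with $s=R\lambda$ and by \eqref{eq:A}, $\p(B_1)\leq CA/R=o(1)$. Therefore
$$4\varepsilon<\p(E)\leq\p(M>y_1)+\p(M<y)+\p(B_1)+\frac{2\Lambda}{R\lambda}\leq3\varepsilon+\frac{2\Lambda}{R\lambda},$$
which gives \eqref{eq:mass}.

\medskip\noindent\emph{Step 3: on $E$ the near groups stay below the level.} Let $H$ be the event that $N_k\leq y$ for all near $k$. We claim that
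\begin{equation}\label{eq:EH}
\p(E\setminus H)\leq\varepsilon+o(1).
\end{equation}
Only Case 2 needs a proof. Put $d=\lceil1/(\sqrt R\lambda)\rceil$. Let $B_2$ be the event that some far count exceeds $y+d$, and $B_3$ the event that some near count lies in $(y,y+d]$. By \eqref{eq:u}, \eqref{eq:A} and \eqref{eq:F3},
$$\p(B_2)\leq Ae^{-R\lambda d}\leq Ae^{-\sqrt R},\qquad\p(B_3)\leq CAd\lambda\leq2CA/\sqrt R .$$
Suppose that $E\setminus H$ occurs and that none of $\{M>y_1\}$, $B_1$, $B_2$ does. Then $M>y$ and the lead is at most $1/(R^2\lambda)$. So $M$ is attained by a far group, and $M\leq y+d$. Hence $B_3$ occurs. This proves \eqref{eq:EH}.

\medskip\noindent\emph{Step 4: a second moment.} Let $\bar f_\eta$ be $f_\eta$ conditioned on $\{x\leq y\}$. Suppose that $\eta\geq\bar u-2\lambda$ and $\eta'\leq\rho$. For $t<y$ and $R\geq8$ we have $u(t)-2\eta+\eta'\leq-R\lambda/2$. By \eqref{eq:u},
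\begin{equation}\label{eq:chi}
f_{\eta'}(y)\sum_{x\leq y}\frac{\bar f_\eta(x)^2}{f_{\eta'}(x)}
=\bar f_\eta(y)^2\sum_{x\leq y}\exp\sum_{t=x}^{y-1}\big(u(t)-2\eta+\eta'\big)
\leq\frac{4\bar f_\eta(y)^2}{R\lambda}.
\end{equation}

\medskip\noindent\emph{Step 5: raising one far group.} Let $\zeta=\bar u-\lambda$. By \eqref{eq:F1} and \eqref{eq:F2}, $f_\zeta(>y)\leq C/(\sigma\lambda)=o(1)$, and so $\bar f_\zeta(y)\leq C/\sigma$. Choose a far group $k$ with probability $\omega_k=f_{\eta_k}(y)/\Lambda$, and draw its count from $\bar f_\zeta$ instead of $f_{\eta_k}$. The resulting law has density $\sum_k\omega_k\bar f_\zeta(N_k)/f_{\eta_k}(N_k)$ with respect to $P_{\boldsymbol\eta}$. The terms are independent, so by \eqref{eq:chi} and \eqref{eq:mass} the variance of this density is at most
$$\frac{4\bar f_\zeta(y)^2}{\Lambda R\lambda}\leq\frac C{\varepsilon(R\lambda\sigma)^2}=o(1).$$
This law is therefore within $o(1)$ of $P_{\boldsymbol\eta}$ in total variation.

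Replacing $\bar f_\zeta$ by $f_\zeta$ changes it by $o(1)$. Each weight is at most $C/(\varepsilon R\lambda\sigma)=o(1)$. So, at a further cost $o(1)$, we may remove from the mixture one fixed group that attains $\min\boldsymbol\eta$, and renormalize. Call the result $Q$. Its parameter vectors have the same minimum as $\boldsymbol\eta$, and their maximum is at least $\bar u-\lambda$.

\medskip\noindent\emph{Step 6: lowering all the near groups.} Let $\boldsymbol\eta^-$ be $\boldsymbol\eta$ with every near coordinate replaced by $\rho$. Its maximum $v$ is at most $\min(\eta^*,\bar u-2\lambda)$. Its minimum is unchanged, because far groups exist. In Case 1, $\boldsymbol\eta^-=\boldsymbol\eta$ and the proof is finished. Assume Case 2.

Under $P_{\boldsymbol\eta}(\cdot\mid H)$ the counts are independent, and a near count has law $\bar f_{\eta_k}$. We replace these laws by $\bar f_\rho$, one at a time, and bound the change in the law of the unordered counts.

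For a far group $l$ the ratio $f_{\eta_l}/f_\rho$ is nonincreasing. Hence
$$f_{\eta_l}\geq p_l\bar f_\rho,\qquad p_l=f_{\eta_l}(y)/\bar f_\rho(y).$$
We may thus draw $N_l$ from $\bar f_\rho$ with probability $p_l$, and from a residual law otherwise. The number $V$ of far counts drawn from $\bar f_\rho$ satisfies
$$\E\frac1{V+1}=\int_0^1\prod_{l\text{ far}}(1-p_lt)\,dt\leq\frac1{\sum_lp_l}=\frac{\bar f_\rho(y)}\Lambda .$$
Condition on which far counts these are, and shuffle them uniformly with the near count $N_k$ that is being replaced. The shuffled vector has density $(V+1)^{-1}\sum_t\bar f_{\eta_k}(x_t)/\bar f_\rho(x_t)$ with respect to $\bar f_\rho^{\otimes(V+1)}$, which is its law after the replacement. The variance of this density is at most
$$\frac1{V+1}\sum_{x\leq y}\frac{\bar f_{\eta_k}(x)^2}{\bar f_\rho(x)}.$$
All the other counts are independent of this vector and keep their law. By the Cauchy--Schwarz inequality and \eqref{eq:chi} with $\eta'=\rho$, the replacement changes the law of the unordered counts in total variation by at most
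$$\frac{\bar f_{\eta_k}(y)}{\sqrt{\Lambda R\lambda}}\leq\frac{C\,\p(N_k>y)}{\varepsilon^{3/2}R}.$$
Here we used \eqref{eq:mass}, \eqref{eq:F3} with $s=2\lambda$, and $\p(N_k\leq y)\geq\varepsilon$. By \eqref{eq:A}, the sum over all near $k$ is $o(1)$.

It remains to replace $\bar f_\rho$ by $f_\rho$ in the near coordinates. The function $\eta\mapsto f_\eta(y+1)$ increases for $\eta\leq\bar u$, since $\bar u$ corresponds to the rate $(y+1)/(m+1)$. For a near group $k$, \eqref{eq:F2}, \eqref{eq:F3} and stochastic monotonicity give
$$f_\rho(>y)\leq\frac{2f_\rho(y+1)}{R\lambda}\leq\frac{2f_{\bar u-2\lambda}(y+1)}{R\lambda}\leq\frac CR\,f_{\bar u-2\lambda}(>y)\leq\frac CR\,\p(N_k>y).$$
The sum over near $k$ is again $o(1)$. For symmetric $\varphi$ we conclude from \eqref{eq:EH} that
$$\E_{\boldsymbol\eta}[\varphi\mathbf 1_E]\leq\E_{\boldsymbol\eta}[\varphi\mid H]+\p(E\setminus H)\leq\E_{\boldsymbol\eta^-}\varphi+\varepsilon+o(1).$$
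This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
It is enough to prove \eqref{eq:lower} with $9\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/4$. Take $R=\max(R_0(\varepsilon),1/\varepsilon)$ and $\kappa=(1-\bar\theta)/e$. The derivative of $\log\theta$ with respect to the log-odds is $1-\theta$. So moving the log-odds of a rate $\theta\leq\bar\theta$ by $\lambda\leq1$ moves its logarithm by at least $\kappa\lambda$. Let $\sigma_0^2$ and $\sigma_1^2$ be the variances of $N_{i^*}$ and $N_{j^*}$.

Suppose first that $\sigma_s<4R^3/\ell$ for some $s$, and put $\lambda=\varepsilon\ell/(4R^3)$. Lower the log-odds of $i^*$ by $\lambda$ if $s=0$, or raise that of $j^*$ by $\lambda$ if $s=1$. This multiplies $DI$ by at most $e^{-\kappa\lambda}$. The Kullback--Leibler divergence between the two laws is at most $e\sigma_s^2\lambda^2/2$. By Pinsker's inequality their total variation distance is at most $\sigma_s\lambda\leq\varepsilon$. With probability at least $1-2\alpha-\varepsilon$, the interval $I'$ therefore contains both values of $DI$. On that event $w(I')\geq1-e^{-\kappa\lambda}\geq\kappa\lambda/2$.

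Suppose now that $\sigma_0,\sigma_1\geq4R^3/\ell$, and put $\lambda=\ell/(4R^2)$. Let $E_1$ be the event of Lemma~\ref{lem:key} for the counts of $\cS_1$. Let $E_0$ be the same event for the reflected counts $m_0-N_k$, $k\in\cS_0$, whose log-odds are $-\eta_k$. We claim that
\begin{equation}\label{eq:end}
\p_\theta\big(E_s,\ w(I')<\kappa\lambda/2\big)\leq2\alpha+4\varepsilon,\qquad s=0,1.
\end{equation}
This is clear if $\p_\theta(E_s)\leq4\varepsilon$. Otherwise apply the lemma, and let $d^-$ be the Disparate Impact under $\boldsymbol\eta^-$. The alternatives leave the opposite extreme in \eqref{eq:DI} unchanged, even when the families coincide. The value $v$ lies between the extreme log-odds of the family, so it corresponds to a selection rate at most $\bar\theta$. Every component of $Q$ therefore has $DI\leq d^-e^{-\kappa\lambda}$.

Write $I'=[L',U']$. Let $\varphi_-$ and $\varphi_+$ be the probabilities of $\{U'<d^-\}$ and $\{L'>d^-e^{-\kappa\lambda}\}$ given the counts of the family. By invariance they are symmetric. By honesty, $\E_{\boldsymbol\eta^-}\varphi_-\leq\alpha$ and $\E_Q\varphi_+\leq\alpha$. If neither event occurs, then $w(I')\geq\kappa\lambda/2$. The lemma now gives \eqref{eq:end}.

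Finally, if $\Delta_n\geq\ell$, one of the four terms of \eqref{eq:Delta} is at least $\ell/4$.
\begin{itemize}
\item If $G_s\leq4/\ell=1/(R^2\lambda)$, then $E_s$ occurs.
\item If $N_i\leq16/\ell^2$, then $N_i<\sigma_0^2/2\leq m_0\theta_{i^*}-\sigma_0^2/2$, and $E_0$ occurs.
\item If $N_j\leq16/\ell^2$, then $N_{j^*}<m_1\theta_{j^*}-\sigma_1^2/2$. By Chebyshev's inequality this has probability at most $4/\sigma_1^2\leq\varepsilon$.
\end{itemize}
Together with \eqref{eq:end} and the first case, this gives the bound $4\alpha+9\varepsilon$ with $c=\kappa\varepsilon/(8R^3)$. Inequality \eqref{eq:compare} follows from \eqref{eq:lower} and Theorem~\ref{th:main}(ii).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
Let $h>h'>1$. By Hoeffding's inequality, the probability that some group of rate $1/2$ has $|\hth_k-1/2|\geq h'\delta$ is at most $2K^{1-h'^2}\to0$. Since $\delta\sqrt m\to\infty$, the extreme groups are separated. Theorem~\ref{th:main}(iii) applies with $s_n^2\sim2/m$.

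Let $h<h'<1$ and $y=m/2+h'\delta m$. As $\delta\to0$ and $m\delta^2\to\infty$, Stirling's formula shows that a $\mathrm{Bin}(m,1/2)$ count exceeds $y$ with probability $K^{-h'^2+o(1)}$. So, with probability tending to one, at least two groups of rate $1/2$ exceed $y$ and the two special groups do not. For a group $k$ of rate $1/2$, let $M_k$ be the largest of the other counts. By \eqref{eq:geom}, for every integer $t\geq0$,
$$\p(N_k>M_k+t,\ M_k\geq y)\leq(1+2h'\delta)^{-t}\,\p(N_k>M_k).$$
The events $\{N_k>M_k\}$ are disjoint, so $\p(G_1>t)\leq(1+2h'\delta)^{-t}+o(1)$ uniformly in $t$. Hence $\delta G_1$ is bounded in probability. Since $\Delta_n\geq1/G_1$, the claim follows from \eqref{eq:lower} with $\ell$ a small multiple of $\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKM} I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. \emph{Quarterly Journal of Economics}, 139, 2024.

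\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on and K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.

\bibitem{Berger} R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics}, 24, 1982.

\bibitem{BBGL} P. Besse, E. del Barrio, P. Gordaliza and J.-M. Loubes. Confidence intervals for testing disparate impact in fair learning. arXiv:1807.06362, 2018.

\bibitem{survey} P. Besse, E. del Barrio, P. Gordaliza, J.-M. Loubes and L. Risser. A survey of bias in machine learning through the prism of statistical parity for the Adult data set. arXiv:2003.14263, 2020.

\bibitem{CC} J. J. Cherian and E. J. Cand\`es. Statistical inference for fairness auditing. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{CLR} V. Chernozhukov, S. Lee and A. M. Rosen. Intersection bounds: estimation and inference. \emph{Econometrica}, 81, 2013.

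\bibitem{FH} M. P. Fay and S. A. Hunsberger. Practical valid inferences for the two-sample binomial problem. \emph{Statistics Surveys}, 15, 2021.

\bibitem{FFMSV} M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. \emph{KDD}, 2015.

\bibitem{FMT} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.

\bibitem{Foulds} J. R. Foulds, R. Islam, K. N. Keya and S. Pan. An intersectional definition of fairness. \emph{ICDE}, 2020.

\bibitem{HP} K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80, 2012.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KL} D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association}, 116, 2021.

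\bibitem{LSST} J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics}, 44, 2016.

\bibitem{LZB} K. Lum, Y. Zhang and A. Bower. De-biasing ``bias'' measurement. \emph{FAccT}, 2022.

\bibitem{SJR} M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.

\bibitem{TXZZ} J. Tang, C. Xie, X. Zeng and L. Zhu. Empirical likelihood-based fairness auditing: distribution-free certification and flagging. arXiv:2601.20269, 2026.

\bibitem{ZF1} T. Zrnic and W. Fithian. Locally simultaneous inference. \emph{Annals of Statistics}, 52, 2024.

\bibitem{ZF2} T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

\end{thebibliography}

\end{document}
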